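# On branch-and-cut for disjunctions without copies of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a disjunction of polytopes in dimension $d\le 2$, optimal big-M lifting gives the convex hull, so the copies of the variables in Balas' formulation do not strengthen the continuous relaxation. We demonstrate that they can nevertheless make an exponential difference for branch-and-cut. We give mixed 0/1 sets, made of $O(m)$ disjunctions with $d=1$ and $O(m)$ sparse side constraints, whose convex hull is described by Balas' formulation after one round of $O(m)$ MIR inequalities. In contrast, take *any* linear formulation of the same set, with $q$ additional continuous variables and any number of additional integer variables. For some $0/\pm1$ objective, the formulation and any branch-and-cut proof of exact optimality have total size $2^{\Omega(m/(q+1))}$. Branching and cutting may use any disjunction whose inequalities each involve at most one continuous variable, and a cut is charged the number of terms of its disjunction. For a dense variant with $\Theta(m^2)$ binary variables, when these are the only integer variables and disjunctions involve only them, closing any fixed fraction of the big-M gap already requires total size $2^{\Omega(\sqrt m/((q+1)\log^2 m))}$ for some objective.

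## Introduction

There are two classical ways to put a disjunction into a mixed-integer linear model. The big-M method keeps the original continuous variables and relaxes an inequality when its indicator is off. The method of Balas [Bal79] makes a copy of the continuous variables for each alternative.

For a small example, let $x_1,x_2\in[0,1]$, and let a binary variable $z$ switch on the requirement $x_1+x_2\ge1$. The big-M inequality is $x_1+x_2\ge 1-M(1-z)$, and the best choice, $M=1$, gives
$$0\le x_1,x_2,z\le 1,\qquad x_1+x_2\ge z. \tag{1}$$
Balas' formulation has two more variables:
$$y_1,y_2\le z,\qquad y_1+y_2\ge z,\qquad 0\le x_j-y_j\le 1-z\quad(j=1,2). \tag{2}$$
The projection of (2) is exactly (1), which is the convex hull. So the copies look useless.

Qu and Lee [QL24] prove that optimal big-M lifting gives the convex hull for every disjunction in dimension at most two. In higher dimension, they propose to stay in the natural variables and to recover the missing facets by mixed-integer rounding (MIR). Behind this program lies a basic question. If we are willing to lift, cut and branch, do we lose anything essential by doing without the copies?

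We show that the loss can be exponential, even for models assembled from (1) and assignment constraints. The copy $y_j$ equals $x_jz$ at every solution, and cuts that mention these products can be exponentially more economical than cuts that do not. Better inequalities and further integer variables cannot make up for this when optimality has to be proved.

**Main contributions and organization.** In §1, we define the sets, formulations and trees that we study, and we discuss earlier work. In §2, we reduce a branch-and-cut tree to a list of left-hand sides that serves all integer points at once (Theorem 2). In §3, we show that our sets are built from disjunctions with $d\le2$, and that linearly many MIR inequalities turn Balas' formulation into a description of the convex hull (Theorem 3). In §4, we prove the main result (Theorem 5 and Corollary 6). For sets of size $O(m)$, proving exact optimality without additional continuous variables takes total size $2^{\Theta(m)}$, and polynomial size requires $\Omega(m/\log m)$ such variables, where Balas uses $O(m)$. In §5, we treat approximate bounds, for dense instances and with no additional integer variables or spatial branching (Theorem 9). Open questions are in §6.

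**Terminology.** For a graph with vertex set $W$, we write $\delta(w)$ for the set of edges at $w$, and $E(A)$ for the set of edges with both ends in $A\subseteq W$. We abbreviate $\sum_{w\in A}x_w$ by $x(A)$. The set of ends of the edges of a matching $\alpha$ is $V(\alpha)$. A vertex set *covers* $\alpha$ if it meets every edge of $\alpha$. The base of the natural logarithm is $\mathrm e$.

An inequality *follows from* some others if it arises from a positive combination of them (possibly the empty one) by weakening the right-hand side. By linear-programming duality, an inequality that is valid for a nonempty polyhedron in $\mathbb R^D$ follows from at most $D$ of the defining inequalities.

## 1. Definitions

### 1.1. Model and notation

Consider polytopes $\mathcal P_i=\{x\in\mathbb R^d: A^ix\le b^i\}$, for $i=0,\dots,n$, and binary variables $z_0,\dots,z_n$ with sum one, where $z_i=1$ forces $x\in\mathcal P_i$. The *full optimal big-M lifting* [QL24] of a facet inequality with normal $a$ is
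$$a^\top x\le\sum_{i=0}^n z_i\max\{a^\top \xi:\xi\in\mathcal P_i\}.$$
*Balas' formulation* is $x=\sum_i x^i$, with $A^ix^i\le z_ib^i$ for each $i$. For a model with several disjunctions, either construction is applied to each disjunction, and the side constraints are kept.

Let $H$ be a simple $\Delta$-regular bipartite graph with $m$ vertices on each side. Form $G=(W,E)$ by replacing each vertex of $H$ by a *class* of four vertices, and each edge by all sixteen edges between the two classes. So $G$ is bipartite and $4\Delta$-regular, with $|W|=8m$ and $|E|=16\Delta m$. Let $\mathcal Q$ be the set of $(x,z)\in[0,1]^W\times[0,1]^E$ satisfying
$$z(\delta(w))=1\quad(w\in W),\qquad x_u+x_v\ge z_{uv}\quad(uv\in E), \tag{3}$$
and let
$$\mathcal S:=\{(x,z)\in\mathcal Q: z\in\{0,1\}^E\}.$$
Thus $z$ selects a perfect matching, and each selected edge switches on the requirement of (1).

A *transversal* is a set $U\subseteq W$ with one vertex from each class. The induced graph $G[U]$ is a copy of $H$. The graph $G-U$ is regular and bipartite, and we fix a perfect matching $\pi_0$ of it. For a perfect matching $\pi$ of $G[U]$, let $z^\pi$ be the incidence vector of $\pi\cup\pi_0$.

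Our objectives, to be minimized, are
$$f_U(x,z):=x(U)-z(E(U)).$$
The minimum of $f_U$ on $\mathcal S$ is $0$. Its minimum on $\mathcal Q$ lies between $-m$ and $-m+m/\Delta$. For the latter bound, take $z=1/\Delta$ on $E(U)$, $z=1$ on $\pi_0$, $x=1/(2\Delta)$ on $U$, and $x=1$ elsewhere.

### 1.2. Formulations

A *formulation* of $\mathcal S$ is a finite system of linear inequalities, with arbitrary real coefficients, in variables $(x,y,z,z')$. Its *solutions* are the points of the system with $(z,z')$ integer, and their projection to $(x,z)$ must be $\mathcal S$. The *additional continuous variables* are $y\in\mathbb R^q$, and the *additional integer variables* are $z'$.

### 1.3. Branch-and-cut trees

Each node of a tree carries a linear system, and the root starts with the formulation. A *disjunction* for the current system is a finite list of polyhedra, called *terms*, such that:

- every solution that satisfies the current system lies in some term;
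- each inequality describing a term involves at most one continuous variable, and any number of integer variables.

A *cut* is an inequality that is valid for the intersection of the current system with each term of some disjunction. At a node, we add cuts one after another. Then we either stop, or we *branch* on a disjunction, creating one child for each term. The tree *proves* an inequality if that inequality is valid for the final system of every leaf. The tree is *integral* if its terms involve only integer variables.

The *size* of a tree is its number of leaves plus the sum, over its cuts, of the number of terms used. The *total size* adds the numbers of variables and inequalities of the formulation.

**Example 1.** Branching on a variable, on a general split, or spatially on a continuous variable is allowed. Split cuts cost two; these include MIR, Gomory mixed-integer and lift-and-project cuts. An intersection cut from a lattice-free polyhedron with $r$ facets costs $r$. Any valid inequality in the integer variables alone costs at most one, because it is a disjunction with a single term. A cut can be reused in its subtree at no further charge.

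Strong formulations without copies have received much attention; see [Vie19, QL24, QL26]. Two earlier results are closest to our question. Conforti, Di Summa and Faenza [CDF20] prove that a polynomial-size description of the convex hull of two polytopes in $\mathbb R^d$ can require $\Omega(d)$ additional variables. That is no obstacle for branch-and-cut, which handles one disjunction by one branching. Bodur, Dash and Günlük [BDG17] show that the split closure of an extended formulation can be stronger than that of its projection. They compare closures, whereas we count cuts and leaves, with no limit on the number of rounds.

For particular formulations, size lower bounds are known for split cuts [Das10], for general branching without cuts on a compact mixed-integer system [DT20], and for general branching on compact pure-integer systems [GP24]. It is also known that reasoning with products of variables can outperform cutting planes on a fixed system [OP19, GKRS19]. Our bound holds for all formulations with few continuous variables, of a set whose convex hull has a linear-size extended formulation. We know of no earlier bound of that kind for branch-and-cut.

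Our counting methods come from monotone complexity. In §4, we use the balanced-support idea of Jerrum and Snir [JS82], which Hertrich and Stargalla [HS26] recently carried over to tropical circuits with scalar multiplication. In §5, we use Razborov's approximation method [Raz85], with real values as in [Pud97]. There we also use the coloring device of Cavalar, Göös, Riazanov, Sofronova and Sokolov [CGR+25], and the fragment argument of [ALWZ21, PP24]. For monotone Boolean circuits for matching, the exponent $\sqrt m$ is already known; see [And26, Theorem 2.3], a result that we recall as due to A. Rao. We claim no novelty for that exponent, but we prove the real-valued statement that we need.

## 2. A general result on branch-and-cut trees

Once the integer variables are fixed, a cut is a linear consequence of earlier inequalities. Its right-hand side depends on the fixed values, but its coefficients on the continuous variables do not. The following statement records this, and it also eliminates $y$.

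**Theorem 2.** *Fix a formulation with $q$ additional continuous variables. Suppose that a tree proves $a^\top x+b^\top z\ge b_0$ with total size at most $\sigma$. Then there is a list $c^1,\dots,c^N\in\mathbb R^W$, with $N\le\sigma^{2q+2}$, that begins with a block of* initial *vectors depending only on the formulation. Moreover, for each solution $\omega=(x,y,z,z')$ there is $\gamma=\gamma(\omega)\in(\mathbb R\cup\{-\infty\})^N$ such that the* lines $(c^i)^\top\xi\ge\gamma_i$ *have the following properties.*

*(a) The point $\xi=x$ satisfies every line.*

*(b) Each non-initial line with finite right-hand side follows from at most two earlier lines with finite right-hand sides.*

*(c) One of the lines is $a^\top\xi\ge b_0-b^\top z$.*

*(d) The vector $\gamma(\omega)$ takes only countably many values. If the tree is integral, it is determined by $(z,z')$.*

*Proof.* **Step 1: lines in $(x,y)$.** Let $D$ and $I$ be the numbers of variables and inequalities of the formulation, and let $R$ be the size of the tree. Consider a cut and one of its terms that meets the current system. Fix a *certificate*: a combination of at most $D$ inequalities of the system and the term from which the cut follows. Likewise, fix a certificate for the target inequality at each leaf whose system is feasible.

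We list coefficient vectors on $(x,y)$. The initial block consists of those of the formulation, together with all unit vectors and their negatives. Then we visit the nodes, parents before children, and the cuts of each node in order. For each cut, we list the partial sums of each of its certificates, and then the cut itself. At each leaf, we do the same for the target. The length of the list is
$$N_1\le I+2D+(D+1)R\le\sigma^2 .$$

Given $\omega$, start at the root, and at every cut and every branching select the first term that contains $\omega$. This leads to a leaf, and $\omega$ satisfies all terms selected and all cuts met on the way. Substitute the values $(z,z')$ of $\omega$ into:

- the inequalities of the formulation;
- the cuts met, and the partial sums of the certificates for their selected terms;
- the target at the leaf reached, and the partial sums of its certificate.

This defines the right-hand sides at the corresponding positions. After substitution, an inequality of a selected term is either a true statement about constants or a bound on one continuous variable. To each signed unit vector, assign the strongest such bound, if there is one. Assign $-\infty$ to all remaining positions.

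Each partial sum follows from the preceding one and at most one other line. Each cut met, and the target, follows from the last partial sum of its selected certificate. The right-hand sides are determined by $(z,z')$ and finitely many selections. In an integral tree, the selections are themselves determined by $(z,z')$. So (a)–(d) hold for these lines in $(x,y)$.

**Step 2: eliminating $y$.** Write line $i$ of Step 1 as $(\bar c^i)^\top x+(g^i)^\top y\ge\bar\gamma_i$. The extreme rays of the cone
$$\Lambda:=\Big\{\lambda\ge0:\sum_i\lambda_ig^i=0\Big\}$$
are generated by its nonzero vectors of minimal support. We call these supports *circuits*. On a circuit, the linear dependence among the $g^i$ is unique up to scaling. Hence a circuit has at most $q+1$ elements, and deleting any one element leaves linearly independent vectors.

For each circuit, scale its $\lambda$ to have sum one, and combine the lines of the circuit with these multipliers. The resulting line does not involve $y$. Order the new lines by the largest element of the circuit, and call a new line initial if its circuit lies in the initial block. There are at most $N_1^{q+1}\le\sigma^{2q+2}$ new lines. Properties (a) and (d) are inherited. So is (c), because the target has $g^i=0$ and forms a circuit by itself.

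For (b), take a non-initial circuit $C$ whose line has a finite right-hand side, and let $j:=\max C$. Replace line $j$ by the combination of at most two earlier lines from which it follows. We obtain $\lambda'\in\Lambda$ that yields the same left-hand side and a right-hand side at least as large. It is supported on the set $C'$ made of $C\setminus\{j\}$ and those earlier positions.

The $g^i$ with $i\in C\setminus\{j\}$ are independent, so the face of $\Lambda$ supported on $C'$ has dimension at most two. This face is pointed, so $\lambda'$ is a nonnegative combination of at most two of its extreme rays. Their circuits precede $C$ and have finite right-hand sides. ∎

## 3. Low dimension

We can view $\mathcal S$ as a disjunctive model in two ways.

*The vertex model* ($d=1$). Number the edges at $w$ as $e_0,\dots,e_n$, where $n=4\Delta-1$, and put $\tilde x_w:=x_w+\sum_i 2i\,z_{e_i}$. Then $z_{e_i}=1$ places $\tilde x_w$ in $[2i,2i+1]$. So each vertex has a disjunction of disjoint intervals, and each binary variable serves the disjunctions at its two ends. The inequalities $x_u+x_v\ge z_{uv}$ are side constraints. The change of variables preserves formulations, trees and sizes, so we keep writing $x$. After shifting the copies in the same way, Balas' formulation adds
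$$x_w=\sum_{e\in\delta(w)}x^e_w,\qquad 0\le x^e_w\le z_e. \tag{4}$$

*The edge model* ($d=2$, $n=1$). Each edge $e=uv$ has the disjunction of the Introduction, and the equations $z(\delta(w))=1$ are side constraints. Balas' formulation adds
$$x^e_u+x^e_v\ge z_e,\qquad 0\le x^e_w\le z_e,\qquad 0\le x_w-x^e_w\le1-z_e\quad(w\in e). \tag{5}$$

In both models, full optimal big-M lifting gives the convex hull of each disjunction [QL24, §3], and the resulting relaxation is $\mathcal Q$. Therefore the relaxation of either Balas formulation projects onto exactly $\mathcal Q$.

**Theorem 3.** *Balas' formulation becomes a linear system that projects onto $\operatorname{conv}\mathcal S$ after adding*

*(i) one round of $|E|$ MIR inequalities, in the vertex model;*

*(ii) $2|E|-|W|$ MIR inequalities in $\lceil\log_2 4\Delta\rceil$ rounds, in the edge model.*

*Proof.* We use MIR in the form of [NW90]. Let $h$ be an affine function, let $\zeta$ be a sum of integer variables, and let $b>0$. Suppose that
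$$h+\zeta\ge0\qquad\text{and}\qquad h+b(1-\zeta)\ge0$$
are valid for the current relaxation. With the slack $r:=h+\zeta\ge0$, the second inequality reads $\zeta-r/(1+b)\le b/(1+b)$. Its MIR inequality is $\zeta-r\le0$, that is, $h\ge0$. This is a cut for the disjunction $\zeta\le0$ or $\zeta\ge1$.

For (i), let $e=uv$ and $h:=x^e_u+x^e_v-z_e$. By (4), we have $h+z_e\ge0$. Also $x^e_w\ge x_w-(1-z_e)$, so
$$h+2(1-z_e)\ge x_u+x_v-z_e\ge0 .$$
Hence $x^e_u+x^e_v\ge z_e$ is an MIR inequality.

For (ii), fix $w$, and put $h_F:=x_w-\sum_{e\in F}x^e_w$ for $F\subseteq\delta(w)$. By (5), $h_F\ge0$ for singletons $F$. Suppose that we have $h_F\ge0$ and $h_{F'}\ge0$ for disjoint $F,F'$. Then
$$h_{F\cup F'}+z(F)\ge h_{F'}\ge0,\qquad h_{F\cup F'}+1-z(F)\ge h_{F\cup F'}+z(F')\ge h_F\ge0 .$$
So $h_{F\cup F'}\ge0$ is an MIR inequality. Merging along a balanced binary tree gives $h_{\delta(w)}\ge0$, with $4\Delta-1$ inequalities and the stated number of rounds.

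In either case, the final system implies
$$0\le x^e_w\le z_e,\qquad x^e_u+x^e_v\ge z_e,\qquad \sum_{e\in\delta(w)}x^e_w\le x_w\le1,$$
which are product inequalities of the kind used in [SA90]. Take a point of this system. By Birkhoff's theorem, $z$ is a convex combination of incidence vectors of perfect matchings $\mu$ of $G$, with weights $\lambda_\mu>0$. Define $\xi^\mu_w:=x^e_w/z_e$, where $e$ is the edge of $\mu$ at $w$. Together with the incidence vector of $\mu$, this is a point of $\mathcal S$. Moreover,
$$\sum_\mu\lambda_\mu\xi^\mu_w=\sum_{e\in\delta(w)}x^e_w\le x_w .$$
Raising an $x$-coordinate to $1$ preserves membership in $\mathcal S$. So $\operatorname{conv}\mathcal S$ is closed under increasing $x$ within $[0,1]^W$, and $(x,z)\in\operatorname{conv}\mathcal S$. The reverse inclusion holds because the cuts are valid. ∎

**Remark 4.** Any superpolynomial advantage of the copies over big-M, for integral trees, has to come from cuts. Consider an integral tree without cuts for Balas' formulation of a model with several disjunctions. At each leaf, duality gives a certificate that uses the side constraints, the branching inequalities, and one valid inequality for the convex hull of each disjunction. That inequality is a cut with $n+1$ terms for the big-M formulation. So big-M reproduces the tree with one cut per disjunction and leaf.

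## 4. Proving optimality

We call $H$ *good* if $\Delta\ge\Delta_0$ and the second largest singular value of its biadjacency matrix is at most $\Delta/100$. Here $\Delta_0$ is an absolute constant, fixed in the proof of Lemma 8.

**Theorem 5.** *Suppose that $H$ is good. For every formulation of $\mathcal S$ with $q$ additional continuous variables and any number of additional integer variables, there is a transversal $U$ such that every tree proving $f_U\ge0$ has total size at least*
$$(5/3)^{m/(2q+2)} .$$

Define the *cost* of a formulation as the maximum, over all transversals $U$, of the least total size needed to prove $f_U\ge0$.

**Corollary 6.** *For every sufficiently large $m$, there is a set $\mathcal S$ whose big-M formulation has $O(m)$ nonzero coefficients, all $\pm1$, such that:*

*(i) both Balas formulations have cost $O(m)$, with $O(m)$ additional continuous variables;*

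*(ii) the least cost of a formulation without additional continuous variables is $2^{\Theta(m)}$;*

*(iii) formulations of cost polynomial in $m$ have $\Omega(m/\log m)$ additional continuous variables.*

*Proof.* Fix an even $\Delta\ge\max\{\Delta_0,40000\}$. By Friedman's theorem [Fri08], for every large $m$ there is a simple $\Delta$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta\le\Delta/100$. Its adjacency matrix is the biadjacency matrix of a good $H$.

Now (i) is a consequence of Theorem 3, and the lower bounds in (ii) and (iii) come from Theorem 5. Branching on all $16\Delta m$ binary variables gives the upper bound in (ii). ∎

**Remark 7.** The objective has to depend on the formulation, because a formulation may contain $f_U\ge0$ for any one $U$. For the big-M formulation itself, the initial vectors have at most two nonzero entries, and the proof shows that every $U$ is hard.

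We say that a perfect matching *respects* a vertex set $A$ if none of its edges has exactly one end in $A$.

**Lemma 8.** *If $H$ is good and $2m/3\le|A|\le4m/3$, then at most a fraction $(3/5)^m$ of the perfect matchings of $H$ respect $A$.*

*Proof.* We may assume that some perfect matching respects $A$. Then $A$ has $\theta m$ vertices on each side, with $1/3\le\theta\le2/3$. By the singular-value bound, the number of edges between two sets of size $t$ on opposite sides is at most $\Delta t^2/m+\Delta t/100$. Delete the edges with exactly one end in $A$. The number of edges that remain is at most
$$\big(\theta^2+(1-\theta)^2+0.01\big)\Delta m\le0.566\,\Delta m .$$

By Bregman's theorem [Bre73], the remaining graph has at most $\prod_u(r_u!)^{1/r_u}$ perfect matchings, where the $r_u$ are the degrees on one side. Because $(r!)^{1/r}/r\to1/\mathrm e<0.37$, there is a constant $C$ with $(r!)^{1/r}\le0.37r+C$ for all $r\ge1$. Take $\Delta_0:=\max\{3,100C\}$. By the arithmetic–geometric mean inequality, the number of perfect matchings respecting $A$ is at most
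$$(0.37\cdot0.566\,\Delta+C)^m\le(0.22\,\Delta)^m .$$

By the theorem of Egorychev and Falikman [Ego81, Fal81], $H$ has at least $\Delta^m m!/m^m\ge(\Delta/\mathrm e)^m$ perfect matchings. Finally, $0.22\,\mathrm e<3/5$. ∎

*Proof [of Theorem 5].* Let $\sigma$ be the cost of the formulation, and suppose that $\sigma^{2q+2}<(5/3)^m$. Call a vector in $\mathbb R^W$ *wide* if its support has more than $2m/3$ elements.

**Choosing the objective.** The initial vectors of Theorem 2 do not depend on $U$, and there are fewer than $(5/3)^m$ of them. A uniformly random transversal contains a given set $A$ with probability at most $4^{-|A|}$. Because $4^{2/3}>5/3$, some transversal $U$ contains the support of no wide initial vector.

Fix this $U$, a tree of total size at most $\sigma$ proving $f_U\ge0$, and its list $c^1,\dots,c^N$.

**Claim.** Every perfect matching $\pi$ of $G[U]$ respects the support of some $c^i$, where this support lies in $U$ and has between $2m/3$ and $4m/3$ elements.

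*Proof [of the Claim].* Consider the optimal points that use $\pi$:
$$F:=\{x:(x,z^\pi)\in\mathcal S,\ x(U)=m\}.$$
The affine hull of $F$ is given by the equations $x_u+x_v=1$ for $uv\in\pi$. Indeed, subject to these equations, the coordinates in $U$ can vary in $[0,1]$, and the other coordinates can vary freely in $[1/2,1]$.

Extend each $x\in F$ to a solution $\omega$ with $z=z^\pi$, and group the points of $F$ by the value of $\gamma(\omega)$. By (d), there are countably many groups. A nonempty polytope is not covered by countably many proper affine subspaces of its affine hull. So some group $F'$ has the same affine hull as $F$. We use the lines of this group. By (a), all of them hold on $F'$.

Call a line *tight* if it holds with equality on all of $F'$. The vector $c$ of a tight line is constant, as a linear function, on the affine hull of $F$. So $c$ vanishes outside $U$, and $c_u=c_v$ for each $uv\in\pi$. In particular, $\pi$ respects its support.

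By (c), $\xi(U)\ge m$ is a line, and it is tight and wide. Take the first line that is both tight and wide. By the choice of $U$, it is not initial. By (b), it follows from at most two earlier lines. These lines hold on $F'$ and have positive multipliers, so they are tight as well. Hence they are not wide, and the support of our line has at most $4m/3$ elements. ∎

The list does not depend on $\pi$. So the Claim and Lemma 8 give $N(3/5)^m\ge1$, which contradicts $N\le\sigma^{2q+2}<(5/3)^m$. ∎

## 5. Closing part of the gap

The preceding proof relies on exact equality, whereas solvers stop at a tolerance. Next, we see that a separation persists when we only ask for a fixed fraction of the gap.

In this section, $H=K_{m,m}$, so the minimum of $f_U$ on $\mathcal Q$ is at most $1-m$. By Theorem 3, Balas' formulations reach the optimal value $0$ with total size $O(m^2)$. We fix $0<\varepsilon\le1$, we take $m$ sufficiently large in terms of $\varepsilon$, and we put
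$$k:=\left\lfloor\frac{\varepsilon\sqrt m}{10^4\ln^2m}\right\rfloor .$$

**Theorem 9.** *For every formulation of $\mathcal S$ with $q$ additional continuous variables and no additional integer variables, there is a transversal $U$ such that every integral tree proving $f_U\ge-(1-\varepsilon)m$ has total size greater than $2^{k/(10q+10)}$.*

**Remark 10.** Some restriction on integer variables is needed, because our trees charge almost nothing for pure-integer reasoning. Add binary variables $z'_w$ with $x_w\ge z'_w/2$ and $z'_u+z'_v\ge z_{uv}$. Then the single cut $z'(U)\ge z(E(U))$ gives $f_U\ge-m/2$.

We first state three lemmas about matchings in $K_{m,m}$, and then we give the proofs. Put
$$p:=\varepsilon/8,\qquad \rho:=m/(2\mathrm e),\qquad \ell:=\lceil10k\log_2m\rceil .$$
Then $2k\le\ell\le15k\ln m$, and so
$$72\,\ell\ln m/\sqrt m\le p. \tag{6}$$

A *$t$-random* set contains each vertex independently with probability $t$. For a matching $\alpha$ and a vertex set $X$, let $\alpha-X$ be the set of edges of $\alpha$ that miss $X$. For a family $\mathcal G$, let $\mathcal G-X:=\{\alpha-X:\alpha\in\mathcal G\}$. A nonempty family is *spread* if each matching $T$ is contained in at most a fraction $\rho^{-|T|}$ of its members. Let $\mathcal M$ be the set of matchings with at most $2k$ edges, so that $|\mathcal M|\le m^{5k}$.

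**Lemma 11.** *Let $\mathcal G$ be a family of matchings with at most $s$ edges each, where $s\ge1$, and let $X$ be $t$-random, where $0<t\le1$. The expected number of inclusion-minimal members of $\mathcal G-X$ is at most $(\mathrm es/t^2)^s$.*

**Lemma 12.** *If $\mathcal F\subseteq\mathcal M$ is spread, then a $p$-random set covers no member of $\mathcal F$ with probability at most $2k\,2^{-\ell}$.*

**Lemma 13.** *For every $\psi:\mathcal M\to\mathbb R\cup\{+\infty\}$, there are a family $\mathcal B$ of vertex sets and a family $\mathcal E$ of perfect matchings with the following properties.*

*(i) A $p$-random set is in $\mathcal B$ with probability at most $m^{-4k}$, and $|\mathcal E|\le2^{-k}m!$.*

*(ii) Suppose that $\alpha\in\mathcal M$ is contained in a perfect matching outside $\mathcal E$. Then there is $\beta\subseteq\alpha$, with $|\beta|\le k$, such that every $X\notin\mathcal B$ covering $\beta$ also covers some $\alpha'\in\mathcal M$ with $\psi(\alpha')\ge\psi(\alpha)$.*

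*Proof [of Lemma 11].* As in [CGR+25], color the vertices with $s$ colors. Call a matching *consistent* if the two ends of each edge have the same color and different edges have different colors. Under a uniformly random coloring, each member of $\mathcal G$ is consistent with probability at least $s!/s^{2s}\ge(\mathrm es)^{-s}$.

So it suffices to fix a coloring and to show the following. The expected number of minimal members $T$ of $\mathcal G-X$ that equal $\alpha-X$ for some consistent $\alpha\in\mathcal G$ is at most $t^{-2s}$.

For such a pair $(X,T)$, choose such an $\alpha$ with $J:=V(\alpha)\setminus X$ inclusion-minimal, and put $Z:=X\cup J$. In a fixed ordering of $\mathcal G$, let $\alpha^*$ be the first consistent member with $V(\alpha^*)\subseteq Z$. It exists, because $\alpha$ qualifies, and it depends only on $Z$.

An edge of $\alpha^*-X$ joins two vertices of $J\subseteq V(\alpha)$ of the same color, so it is an edge of $\alpha$. Thus $\alpha^*-X\subseteq T$, and equality holds by the minimality of $T$. The choice of $\alpha$ now gives $V(\alpha^*)\setminus X=J$. Hence $(X,T)$ is determined by $Z$ and the subset $J$ of $V(\alpha^*)$.

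The probability of $X$ is that of $Z$ times $((1-t)/t)^{|J|}$. The sum of this factor over all $J\subseteq V(\alpha^*)$ is $t^{-|V(\alpha^*)|}\le t^{-2s}$. Summing over $Z$ finishes the proof. ∎

*Proof [of Lemma 12].* Let $\theta:=1-1/\ln m$. Put $s_0:=2k$ and $s_{j+1}:=\lfloor\theta s_j\rfloor$, stopping at the first $s_r=0$. For each $j<r$, draw $\lceil\ell/s_j\rceil\le2\ell/s_j$ independent $t_j$-random sets, where $t_j:=18\sqrt{s_j/m}\le p$. The union of all sets drawn is $t$-random, with
$$t\le\frac{36\ell}{\sqrt m}\sum_{j<r}s_j^{-1/2}\le\frac{36\ell}{\sqrt m\,(1-\sqrt\theta)}\le\frac{72\,\ell\ln m}{\sqrt m}\le p,$$
by (6). So it suffices to bound the probability that this union covers no member of $\mathcal F$.

We build families $\mathcal G_j$ of matchings with at most $s_j$ edges, starting with $\mathcal G_0:=\mathcal F$. In round $j$, write $s:=s_j$. Call a set $X$ of this round *successful* if the number of minimal members of $\mathcal G_j-X$ is at most
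$$(2\mathrm es/t_j^2)^s=(\mathrm em/162)^s\le(\rho/4\mathrm e)^s .$$
By Lemma 11 and Markov's inequality, each set fails with probability at most $2^{-s}$, given the earlier rounds. So all sets of the round fail with probability at most $2^{-\ell}$. Otherwise, take the first successful $X$, and let $\mathcal G_{j+1}$ consist of the minimal members of $\mathcal G_j-X$ with at most $s_{j+1}$ edges.

A discarded minimal member has more than $\theta s$ edges. It therefore lies in at most a fraction $\rho^{-\theta s}\le(\mathrm e/\rho)^s$ of the members of $\mathcal F$. Hence the fraction of members of $\mathcal F$ that contain a member of the current family drops by at most $4^{-s}$ in this round. The total drop is at most $\sum_{s\ge1}4^{-s}<1$.

There are at most $2k$ rounds, so all of them succeed with probability at least $1-2k\,2^{-\ell}$. In that case $\mathcal G_r$ is nonempty, and so it contains the empty matching. This means that the selected sets together cover a member of $\mathcal F$. ∎

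*Proof [of Lemma 13].* We maintain a family $\mathcal F\subseteq\mathcal M$ with labels, and a family $\mathcal B$. At the start, $\mathcal F=\mathcal M$, the labels are given by $\psi$, and $\mathcal B=\emptyset$. We preserve two invariants.

1. Every $\alpha\in\mathcal M$ contains a member of $\mathcal F$ with label at least $\psi(\alpha)$.
2. If $X\notin\mathcal B$ covers a member of $\mathcal F$ with label $\tau$, then $X$ covers some $\alpha'\in\mathcal M$ with $\psi(\alpha')\ge\tau$.

For $s=2k,2k-1,\dots,k+1$, let $\mathcal F_s$ denote the current members with $s$ edges. As long as $|\mathcal F_s|>\rho^s$, perform the following step.

Choose an inclusion-maximal matching $\beta$ that lies in more than $\rho^{s-|\beta|}$ members of $\mathcal F_s$. The empty matching qualifies, and no matching with $s$ edges does. So $|\beta|<s$, and $\beta$ is still in $\mathcal F$. By maximality, the family
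$$\mathcal L:=\{\alpha\setminus\beta:\beta\subseteq\alpha\in\mathcal F_s\}$$
is spread. Add to $\mathcal B$ all sets that cover no member of $\mathcal L$. Among the members of $\mathcal F_s$ containing $\beta$, delete one with the smallest label $\tau$. If the label of $\beta$ is less than $\tau$, raise it to $\tau$.

The first invariant is preserved, because $\beta$ takes the place of the deleted member. For the second, suppose that $X\notin\mathcal B$ covers $\beta$. It also covers a member of $\mathcal L$. So it covers a matching that had label at least $\tau$ before the step, and we apply the invariant to that matching.

Each step deletes a member, so there are at most $m^{5k}$ steps. By Lemma 12, the final $\mathcal B$ has probability at most $2k\,m^{5k}2^{-\ell}\le m^{-4k}$.

Let $\mathcal E$ consist of the perfect matchings that contain a final member of $\mathcal F$ with more than $k$ edges. A matching with $s$ edges lies in a fraction $(m-s)!/m!\le(\mathrm e/m)^s$ of all perfect matchings. So
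$$|\mathcal E|/m!\le\sum_{s>k}(\mathrm e\rho/m)^s=2^{-k}.$$
The two invariants now give (ii). ∎

*Proof [of Theorem 9].* Suppose that every $U$ has such a tree of total size at most $2^{k/(10q+10)}$. Then the lists of Theorem 2 have length at most $2^{k/5}$.

**Choosing the objective.** The *level sets* of $c\in\mathbb R^W$ are the sets $A_\tau:=\{w:c_w>\tau\}$, for $\tau\ge0$. For a uniformly random transversal $U$ and a fixed set $A$, a class with $j$ elements of $A$ contributes the factor $1+j/2\le(3/2)^j$ to the expectation of $3^{|A\cap U|}$. By Markov's inequality,
$$\Pr\big[\,|A\cap U|>|A|/2\,\big]\le(3/4)^{|A|/2}.$$
A vector has at most one level set of each size, and $2^{k/5}\sum_{s>k}(3/4)^{s/2}<1$ for large $k$. So we can fix $U$ such that
$$|A\setminus U|\ge|A|/2\quad\text{for every level set $A$ of an initial vector with }|A|>k. \tag{7}$$
Let $c^1,\dots,c^N$ be the list for this $U$, and identify $G[U]$ with $K_{m,m}$. For $X\subseteq U$, let $\xi^X$ be the incidence vector of $X\cup(W\setminus U)$.

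**Choosing the matching.** Let $\mathcal X_0$ be the family of all subsets of $U$. For $i=1,\dots,N$, define
$$\psi_i(\alpha):=\min\{(c^i)^\top\xi^X: X\in\mathcal X_{i-1}\text{ covers }\alpha\},$$
with $\min\emptyset=+\infty$. Obtain $\mathcal B_i$ and $\mathcal E_i$ from Lemma 13, and put $\mathcal X_i:=\mathcal X_{i-1}\setminus\mathcal B_i$. Because $N<2^k$, some perfect matching $\pi$ of $G[U]$ is in no $\mathcal E_i$.

The tree is integral and there are no additional integer variables. So, by (d), $z^\pi$ determines the right-hand sides $\gamma_i$. By (a), every line holds at every $x$ with $(x,z^\pi)\in\mathcal S$.

**Claim.** For each $i$, there is $\beta_i\subseteq\pi$, with $|\beta_i|\le k$, such that line $i$ holds at $\xi^X$ for every $X\in\mathcal X_i$ covering $\beta_i$.

*Proof [of the Claim].* We use induction on $i$, and we may assume that $\gamma_i$ is finite.

*Case 1: $c:=c^i$ is initial.* Let $\beta_i$ be the set of edges of $\pi$ inside the largest level set of $c$ that has at most $k$ elements. On each edge of $\pi\cup\pi_0$, choose an end with the smaller value of $c$. Let $x^*$ be $1$ on the chosen ends and wherever $c_w\le0$, and $0$ elsewhere. Then $(x^*,z^\pi)\in\mathcal S$, so $c^\top x^*\ge\gamma_i$.

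For a level set $A$, the value $x^*(A)$ is the number of edges of $\pi\cup\pi_0$ inside $A$, which is at most $|A|/2$. Suppose that $X$ covers $\beta_i$. If $|A|>k$, then $\xi^X(A)\ge x^*(A)$ by (7). If $|A|\le k$, the same inequality holds, because $\xi^X$ is $1$ on an end of each of those edges. Therefore
$$c^\top\xi^X=\int_0^\infty\xi^X(A_\tau)\,d\tau+\sum_{w:\,c_w\le0}c_w\xi^X_w\ \ge\ c^\top x^*\ \ge\ \gamma_i .$$

*Case 2: $c^i$ is not initial.* By (b), line $i$ follows from at most two earlier lines. Let $\alpha\in\mathcal M$ be the union of their matchings $\beta_j\subseteq\pi$. By induction, $\psi_i(\alpha)\ge\gamma_i$. Take $\beta_i\subseteq\alpha$ from Lemma 13(ii). If $X\in\mathcal X_i$ covers $\beta_i$, then it covers some $\alpha'$ with $\psi_i(\alpha')\ge\gamma_i$. As $X\in\mathcal X_{i-1}$, we get $(c^i)^\top\xi^X\ge\psi_i(\alpha')\ge\gamma_i$. ∎

**The last line.** By (c), some line $i$ is $\xi(U)\ge\varepsilon m$. So every $X\in\mathcal X_N$ covering $\beta_i$ has $|X|\ge\varepsilon m$.

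Fix one end of each edge of $\beta_i$. A $p$-random $X\subseteq U$ contains all of these with probability at least $p^k$. The number of its other elements is independent of this event and has mean at most $2mp=\varepsilon m/4$. So that number is less than $\varepsilon m/2$ with probability at least $1/2$.

Because $k\le\varepsilon m/2$, the set $X$ covers $\beta_i$ and has $|X|<\varepsilon m$ with probability at least $p^k/2\ge m^{-k}/2$. All such sets lie outside $\mathcal X_N$. But Lemma 13(i) gives
$$\Pr[X\notin\mathcal X_N]\le Nm^{-4k}<m^{-k}/2,$$
a contradiction. ∎

## 6. Outlook

A logarithmic factor separates Corollary 6(iii) from the number of copies in Balas' formulation. We do not know whether the cost stays exponential for all $q\le cm$, for some $c>0$.

We also do not know whether closing a fixed fraction of the gap requires total size $2^{\Omega(m)}$ on the sparse instances of §4. Theorem 9 gives a weaker bound, and only for dense instances. Neither lower bound covers disjunctions whose inequalities involve several continuous variables.

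Finally, our constants are large, and the results are asymptotic. It would be useful to test, on models of practical size, whether solvers find cuts like those of Theorem 3 when the copies are present.
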